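# On the Query Complexity of Quantum Perceptron Learning with and without Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum perceptron algorithms obtain a quadratic advantage by running Grover's search for misclassified examples, under the assumption that every label is correct. We determine what remains of this advantage when labels are noisy. The learner has coherent query access to a stored i.i.d. training set of any size, has unlimited computation, and may output any classifier. Let $D$ be the dimension, $\gamma$ the margin, $d=\min\{D,\gamma^{-2}\}$, and let the target error $\epsilon$ be below an absolute constant.

We make two contributions. First, if labels are flipped independently with probability $\eta\le 1/4$ and $d\ge C\log^9(1/\epsilon)$, the query complexity is $d\sqrt{\eta+\epsilon}/\epsilon$ up to polylogarithmic factors. Any constant noise rate therefore removes the polynomial quantum advantage. The same is true of agnostic learning, where the complexity is $D/\epsilon^2$ up to polylogarithmic factors once $D\ge C\log(1/\epsilon)$.

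Second, with correct labels, every class of VC dimension $d\ge2$ has query complexity $\Theta\big((d+\log(1/\delta))/\sqrt\epsilon\big)$ at failure probability $\delta\le1/4$. This removes the factor $\log^9(1/\epsilon)$ from the bound of Salmon, Strelchuk and Gur, as they asked.

## 1 Introduction

The perceptron is a standard test case for quantum machine learning. Kapoor et al. (2016) showed that Grover's search finds a misclassified example among $N$ with $O(\sqrt N)$ queries. Sun et al. (2025) combined this search with cutting planes to improve the dependence on the margin. In their framework of *quantum weak online learning*, a quantum subroutine supplies random counterexamples to the current hypothesis.

These algorithms are analysed on linearly separable data. If one label in a hundred is wrong, a good hypothesis misclassifies about one example in a hundred. Counterexamples are then easy to find classically, but almost all of them are uninformative. The particular algorithms stop helping, and the question is whether a different quantum algorithm could help.

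### 1.1 Motivation and Contributions

Sun et al. (2025) ask which algorithmic framework is the most efficient for the perceptron problem, and they distinguish this from the question of what quantum computation cannot do. We answer both questions for query complexity, when the goal is small test error.

Our first contribution is the dependence on label noise. For a noise rate $\eta\le1/4$, small $\epsilon$ and $d\ge C\log^9(1/\epsilon)$, the number of queries needed to reach error $\epsilon$ is

$$\Theta^*\!\left(\frac{d\sqrt{\eta+\epsilon}}{\epsilon}\right).\tag{1}$$

Here the asterisk hides powers of $\log d$ and $\log(1/\epsilon)$. A classical learner needs $\Theta^*(d/\epsilon)$ examples throughout this range of $\eta$. The quantum gain is thus a factor of about $1/\sqrt{\eta+\epsilon}$, which is what Grover's search saves in finding one misclassified example. At constant $\eta$, no quantum algorithm gains more than a polylogarithmic factor.

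For agnostic learning in dimension $D\ge C\log(1/\epsilon)$ we prove a lower bound of $\Omega^*(D/\epsilon^2)$, which again matches the classical cost. Both lower bounds follow from Lemma 1, a general statement about identifying one of many weakly correlated distributions.

Our second contribution is the exact order of the noise-free complexity. For every class of VC dimension $d\ge2$, small $\epsilon$ and $\delta\le1/4$, it is $\Theta((d+\log(1/\delta))/\sqrt\epsilon)$. The algorithm also uses the optimal order of training examples, and needs no margin.

### 1.2 Outline

Section 2 fixes the model and reviews earlier work. Section 3 proves the lower bounds. Section 4 gives the matching algorithms and compares the results. Sections 5 and 6 discuss limitations and open questions. Two elementary estimates are proved in the appendices.

## 2 Background and Preliminaries

### 2.1 Perceptron, Label Noise and Queries

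In the *perceptron problem*, instances are unit vectors $x\in\mathbb R^D$ drawn from an unknown distribution. The target is $f(x)=\operatorname{sgn}(u^Tx)$ for a unit vector $u$, and $|u^Tx|\ge\gamma$ almost surely. We allow $\gamma=0$ and write $d=\min\{D,\gamma^{-2}\}$. For a general hypothesis class, $d$ denotes the VC dimension, and we make the usual measurability assumptions.

We consider three kinds of labels.

- **Noise-free:** $y=f(x)$.
- **Noisy:** $y=-f(x)$ with probability $\eta(x)\le\eta$. This is *Massart noise*. It is *random classification noise* if $\eta(x)=\eta$ everywhere.
- **Agnostic:** the distribution of $(x,y)$ is arbitrary.

In the first two cases the learner must output a classifier $g$ with $\Pr[g(x)\ne f(x)]\le\epsilon$. In the third, $\Pr[g(x)\neq y]$ may exceed the error of the best perceptron by at most $\epsilon$. The learner may fail with probability $\delta$, and $\delta=1/4$ unless stated otherwise.

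The learner chooses $N$, and a list of $N$ independent examples is drawn and stored. A *query* is the data-access unitary

$$|i\rangle|z\rangle\longmapsto|i\rangle|z\oplus(x_i,y_i)\rangle .$$

All other computation is free. Two such queries implement the misclassification oracle $F_w$ of Sun et al. (2025), so our lower bounds also apply to their algorithms.

We write $c,C$ for positive absolute constants, which may change between occurrences. "Small $\epsilon$" means that $\epsilon$ is below an absolute constant.

### 2.2 Quantum Perceptron and Quantum PAC Models

Kapoor et al. (2016), Roget et al. (2022) and Sun et al. (2025) study the search for a hyperplane consistent with a separable training set.

Arunachalam and de Wolf (2018) proved that copies of a quantum example state give no asymptotic advantage, with or without noise. Copies alone do not permit Grover's search, so their bounds do not cover quantum perceptrons.

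Salmon et al. (2024) gave the learner the circuit that prepares this state, together with its inverse. Building on Gluch and Urbanke (2021), they proved a noise-free upper bound of $O((d+\log(1/\delta))\log^9(1/\epsilon)/\sqrt\epsilon)$ and a lower bound of $\Omega(d/\sqrt\epsilon)$. They left the logarithmic gap open.

Regev and Schiff (2008) showed that a faulty oracle destroys Grover's speedup. In our model the oracle is perfect, and only the stored labels are noisy.

We use the following published results.

**(F1)** (Boyer et al., 1998.) If at least one of $n$ items is marked, $O(\sqrt n)$ queries find a marked item with probability at least $1/4$. The law of the returned index depends only on the marked set.

**(F2)** (Blumer et al., 1989.) Draw $(C/\rho)(d\log(2/\rho)+\log(1/\delta))$ independent noise-free examples. With probability at least $1-\delta$, every consistent hypothesis in the class has error at most $\rho$.

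**(F3)** (Massart and Nédélec, 2006.) Suppose $f$ is in the class and the Massart noise is at most $1/4$. With probability at least $1-\delta$, an empirical risk minimiser $h$ on $n\ge2$ examples satisfies $\Pr[h\ne f]\le C(d\log n+\log(1/\delta))/n$.

**(F4)** (Lee and Roland, 2013.) There is a constant $c_0>0$ with the following property. Let $F$ be a partial Boolean function on strings over a finite alphabet, with bounded-error quantum query complexity $\mathrm Q(F)$. Computing $F$ on $k$ inputs with worst-case success probability at least $2^{-c_0k}$ takes at least $c_0k\,\mathrm Q(F)$ queries.

## 3 Lower Bounds for Quantum Perceptron Learning

### 3.1 Review of Prior Analysis

Consider two fixed targets that disagree on a set of probability $\epsilon$. Even under constant noise, $O(1/\sqrt\epsilon)$ queries tell them apart: one searches for a few examples in that set. A stronger lower bound must therefore use many targets at once.

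Our hypothesis on these targets resembles the pairwise-correlation condition for statistical query lower bounds (Feldman et al., 2017). The proof uses the recording technique of Zhandry (2019), in its form for product distributions (Hamoudi and Magniez, 2023), and the hybrid method of Bennett et al. (1997). The new step is to weight the recorded state by the square root of its likelihood ratio. This weighting turns one oracle into the other, up to a rank-one error that is small on average over the targets.

### 3.2 Identifying a Hidden Distribution

Let $p$ be a distribution with full support on a finite set $\Sigma$. Let $q_1,\dots,q_M$ be further distributions on $\Sigma$, and put

$$L_h=q_h/p,\qquad \Delta_h=L_h-1,\qquad \rho_h=\min\{|\Delta_h|,\Delta_h^2\}.$$

**Lemma 1.** *Let $R\ge2$ and $0<\kappa\le1$. Suppose that $L_h\le R$ for all $h$, that $M\ge(R/\kappa^2)^{5\log_2R}$, and that for all $h\ne h'$,*

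$$|\mathbb E_p\Delta_h\Delta_{h'}|\le\kappa^2,\qquad \mathbb E_p\,\rho_h\rho_{h'}\le\kappa^2.\tag{2}$$

*Let $h$ be uniform in $[M]$. An algorithm that queries an i.i.d. list from $q_h$, of any length, and outputs $h$ with probability at least $2/3$ makes at least $c/\kappa$ queries.*

*Proof.* Suppose the algorithm makes $Q\le c/\kappa$ queries. We purify its randomness and defer its measurements.

**Step 1: recording.** Give each list position a cell with basis $\Sigma\cup\{\perp\}$. For a distribution $q$, define

$$|q\rangle=\sum_a\sqrt{q(a)}\,|a\rangle,\qquad|\xi_q\rangle=|q\rangle-|\!\perp\rangle,\qquad C_q=I-|\xi_q\rangle\langle\xi_q|.$$

The reflection $C_q$ exchanges $|q\rangle$ and $|\!\perp\rangle$.

Drawing the list from $q$ is equivalent to starting every cell in $|q\rangle$ and letting each query read the addressed cell. We let a query act trivially on $\perp$. Conjugating every cell by $C_q$ does not change the output distribution. After this conjugation, all cells start in $|\!\perp\rangle$, and each query is preceded and followed by $\widehat C_q$, which applies $C_q$ to the addressed cell.

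The run now consists of $2Q$ applications of $\widehat C_q$, interleaved with other unitaries. These other unitaries do not depend on $q$, and they commute with all diagonal operators on the cells. Let $\psi_t$ be the state for $q=p$ just before application $t+1$, and let $\psi_{2Q}$ be the final state. Define $\psi_t^h$ in the same way for $q=q_h$.

**Step 2: weights.** Put $s=1/\log_2R$ and $B=(R/\kappa^2)^{1/s}$. Then

$$R^s=2,\qquad B^s=R/\kappa^2,\qquad M\ge B^5,\qquad R/B\le\kappa^2 .$$

For cell contents $r=(r_1,\dots,r_N)$, define

$$\Lambda_h(r)=\prod_{r_i\ne\perp}L_h(r_i),\qquad\bar\Lambda_h(r)=\prod_{r_i\ne\perp}\max\{L_h(r_i),\tfrac12\}.$$

Let $G(\lambda)=\big(\lambda B/(\lambda+B)\big)^{1+s}$, and introduce the diagonal operators

$$W_h=\sqrt{\Lambda_h}\;\mathbf 1[\bar\Lambda_h\le B],\qquad\Phi=\frac1M\sum_hG(\bar\Lambda_h).$$

Since $\Lambda_h\le\bar\Lambda_h$, we have $\|W_h\|\le\sqrt B$. The function $G$ is increasing, is at most $B^2$, and satisfies $G(\lambda)\ge\lambda^{1+s}/4$ for $\lambda\le B$. Appendix A shows that, for $\lambda>0$ and $l\in[0,R]$,

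$$\frac14\le\frac{G(\lambda\max\{l,1/2\})}{G(\lambda)}=1+b(l-1)+e,\qquad|e|\le40\min\{|l-1|,(l-1)^2\},\tag{3}$$

where $b\in[0,2]$ depends only on $\lambda$.

Fix a basis state of the algorithm's registers, including the address $i$, and fix the contents of all cells other than $i$. This defines a *block*, which is a copy of the space of cell $i$. The operators $\widehat C_q$, $W_h$ and $\Phi$ are block diagonal.

Within a block, let $\lambda_h$ and $\bar\lambda_h$ be the products defining $\Lambda_h$ and $\bar\Lambda_h$, taken over the other cells. Put $\phi=M^{-1}\sum_hG(\bar\lambda_h)$. By (3), $\Phi\succeq(\phi/4)I$ on the block.

**Step 3: the potential stays bounded.** On a block, write $\Phi=\phi I+F$. Here $F$ is diagonal, vanishes at $\perp$, and by (3) has entries

$$F(a)=\frac1M\sum_hG(\bar\lambda_h)\big(b_h\Delta_h(a)+e_h(a)\big),\qquad|e_h|\le40\rho_h .$$

We have $\mathbb E_p\rho_h^2\le\mathbb E_p\Delta_h^2\le R$. Thus, for nonnegative coefficients $c_h$, condition (2) bounds both $\mathbb E_p(\sum c_h\Delta_h)^2$ and $\mathbb E_p(\sum c_h\rho_h)^2$ by $\kappa^2(\sum c_h)^2+R\sum c_h^2$. It follows that

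$$\|F\xi_p\|=(\mathbb E_pF^2)^{1/2}\le42\sqrt{\kappa^2\phi^2+RB^4/M}\le42\kappa(1+\phi).$$

Since $\|\xi_p\|=\sqrt2$,

$$\|C_p\Phi C_p-\Phi\|=\|FC_p-C_pF\|\le2\sqrt2\,\|F\xi_p\|\le C\kappa(1+\phi).$$

Write $\Phi_t=\langle\psi_t|\Phi|\psi_t\rangle$. Summing over blocks and using $\phi I\preceq4\Phi$ gives

$$\Phi_{t+1}\le\Phi_t+C\kappa(1+\Phi_t).$$

As $\Phi_0=G(1)\le1$, we obtain $\Phi_t\le2$ for all $t\le2Q$, provided $c$ is small enough.

**Step 4: the weights approximately intertwine the oracles.** On a block, let $E_h=C_{q_h}W_h-W_hC_p$. Call $h$ *safe* for the block if $\bar\lambda_h\le B/R$.

For safe $h$ the cutoff in $W_h$ is inactive. With $|\Delta_h\rangle=\sum_a\sqrt{p(a)}\,\Delta_h(a)|a\rangle$, we then have

$$W_h|\xi_p\rangle=\sqrt{\lambda_h}\,|\xi_{q_h}\rangle,\qquad\langle\xi_{q_h}|W_h=\sqrt{\lambda_h}\,\big(\langle\xi_p|+\langle\Delta_h|\big).$$

These identities give

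$$E_h=-\sqrt{\lambda_h}\,|\xi_{q_h}\rangle\langle\Delta_h|.\tag{4}$$

The operator $\sum_{\rm safe}\lambda_h|\Delta_h\rangle\langle\Delta_h|$ has the same norm as the Gram matrix of the vectors $\sqrt{\lambda_h}|\Delta_h\rangle$. By (2), this norm is at most $\kappa^2\sum_{\rm safe}\lambda_h+RB$. Also, $\lambda_h\le1+4G(\bar\lambda_h)$ for safe $h$. Hence every vector $v$ in the block satisfies

$$\frac1M\sum_{\rm safe}\|E_hv\|^2\le2\big(\kappa^2(1+4\phi)+RB/M\big)\|v\|^2\le C\kappa^2(1+\phi)\|v\|^2 .$$

The fraction of unsafe $h$ is at most $\phi/G(B/R)\le4\phi(R/B)^{1+s}$, and $\|E_h\|\le2\sqrt B$ for every $h$. The unsafe indices therefore contribute at most

$$16\phi R^{1+s}B^{-s}\|v\|^2=32\kappa^2\phi\|v\|^2 .$$

Summing over blocks and applying Step 3,

$$\frac1M\sum_h\big\|(\widehat C_{q_h}W_h-W_h\widehat C_p)\psi_t\big\|^2\le C\kappa^2.\tag{5}$$

**Step 5: the hybrid argument.** Initially $\psi^h_0=\psi_0=W_h\psi_0$. The interleaved unitaries commute with $W_h$, so (5) and the triangle inequality give

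$$\Big(\frac1M\sum_h\|\psi^h_{2Q}-W_h\psi_{2Q}\|^2\Big)^{1/2}\le CQ\kappa .$$

Let $\Pi_h$ project onto the output $h$. These projectors are mutually orthogonal and commute with the weights. Thus

$$\frac1M\sum_h\|\Pi_hW_h\psi_{2Q}\|^2\le\frac BM\le\frac1{16}.$$

The success probability is at most $(1/4+CQ\kappa)^2$, which is below $2/3$ when $c$ is small. ∎

The next lemma supplies the factor $d$ in our bounds.

**Lemma 2.** *There is a constant $\alpha\in(0,1/2]$ with the following property. Let $q_1,\dots,q_M$, with $M\ge2$, be distinct distributions on a finite set. Suppose that identifying every $h$ with probability $2/3$, from an i.i.d. list of any length, takes at least $Q_0$ queries.*

*Consider an algorithm with access to $k$ independent lists drawn from $q_{h_1},\dots,q_{h_k}$. Suppose that, for every choice of the indices, it identifies all but $\alpha k$ of them with probability at least $2/3$. Then it makes at least $ckQ_0/(\log_2M)^2$ queries.*

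*Proof.* Choose $\alpha$ with $H(\alpha)+\alpha\le c_0$, where $H$ is the binary entropy and $c_0$ comes from (F4). If $k<1/\alpha$, the algorithm identifies every index. Simulating all lists but one then shows that it makes at least $Q_0\ge\alpha kQ_0$ queries. So assume $k\ge1/\alpha$.

Let the lists have length $N$. Choose $\tau\le1/(100kN)$ smaller than a third of every total variation distance between two of the $q_h$. On strings of length $N_0$, define a partial function $F$ by setting $F(X)=h$ when the empirical distribution of $X$ is within $\tau$ of $q_h$.

For large $N_0$, an i.i.d. string from $q_h$ has $F(X)=h$ with probability at least $0.99$. Hence computing $F$ with error $1/4$ takes at least $Q_0$ queries. Computing each bit of $F$ with amplified success probability computes $F$. Some bit $F_j$ therefore has $\mathrm Q(F_j)\ge cQ_0/(\log_2M)^2$.

Given $k$ inputs of $F_j$, form $k$ lists of length $N$ by sampling positions independently with replacement. A query to these lists costs one query to the inputs. Their joint law is within $kN\tau\le0.01$ of the law the algorithm expects.

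Run the algorithm and extract bit $j$ of each answer. Then flip a uniformly random set of at most $\alpha k$ of these bits. All $k$ bits are correct with probability at least $\tfrac12 2^{-H(\alpha)k}\ge2^{-c_0k}$. The claim follows from (F4). ∎

In the applications below, each example of the learner's training set is assigned a uniformly random *group* $b\in[k]$, and is built from an unused entry of list $b$. A query to this training set costs $O(1)$ queries to the lists.

### 3.3 Theorems and Proofs

We begin with the noise-free case. It uses standard arguments and is needed for the range $\eta<\epsilon$.

**Theorem 3.** *For small $\epsilon$ and $\delta\le1/4$, noise-free learning of any class of VC dimension $d\ge2$ takes $\Omega((d+\log(1/\delta))/\sqrt\epsilon)$ queries. The perceptron problem with $d\ge2$ takes $\Omega(d/\sqrt\epsilon)$ queries under random classification noise of any rate $\eta\le1/4$, including $\eta=0$.*

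*Proof.* Take shattered points $x_0,\dots,x_k$, with $k=d-1$. In group $b$, put probability $\theta=2\epsilon/\alpha$ on $x_b$ with a hidden label, and the remaining probability on $(x_0,+1)$.

Finding one hidden label takes $\Omega(1/\sqrt\theta)$ queries. Indeed, by the hybrid argument of Bennett et al. (1997), $Q$ queries move the final state an expected distance $O(Q\sqrt\theta)$ from its value on the constant list. A classifier of error at most $\epsilon$ gives all but $\alpha k$ of the hidden labels. Lemma 2 now yields $\Omega(d/\sqrt\epsilon)$.

For the dependence on $\delta$ we follow Buhrman et al. (1999). Put probability $\theta$ on $(x_1,y)$ and the rest on $(x_0,+1)$. Let $A(\theta)$ be the probability that the output mislabels $x_1$, and choose $y$ so that $A(0)\ge1/2$.

The function $A$ is a polynomial of degree at most $2Q$ (Beals et al., 2001), and $0\le A\le\delta$ on $[2\epsilon,1]$. Chebyshev's extremal inequality gives $1/2\le\delta e^{8Q\sqrt\epsilon}$, as required.

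For the perceptron, use $\lfloor d\rfloor$ orthonormal points. They are shattered with margin at least $\gamma$. The reduction can flip the labels with its own coins, so the bound holds at every noise rate. ∎

For noisy labels we use nearly orthogonal caps of the hypercube. Related families underlie the statistical query bounds of Diakonikolas et al. (2023).

**Theorem 4.** *Let $\epsilon$ be small, $\epsilon\le\eta\le1/4$ and $d\ge C\log^9(1/\epsilon)$. The perceptron problem with random classification noise of rate $\eta$ takes $\Omega^*(d\sqrt\eta/\epsilon)$ queries. This holds even if the learner knows $\eta$ and the distribution of the instances.*

*Proof.* Put $\ell=\ln(1/\epsilon)$ and $m=\lceil100\ell^4\rceil$. Let $\Pr$ denote the uniform measure on $\{\pm1\}^m$. Appendix B constructs a set $U\subset\{\pm1\}^m$ of size $M=\lfloor e^{25\ell^2}\rfloor$ and an integer $t\equiv m\pmod 2$ with $0<t\le\sqrt{2m\ell}$. The caps $S_u=\{x:u^Tx\ge t\}$, for $u\in U$, have a common measure $\mu$, and

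$$\frac{4\epsilon}{\alpha}\le\mu\le\frac{4(m+1)\epsilon}{\alpha},\qquad\Pr[S_u\cap S_{u'}]\le K\mu^2\quad(u\ne u'),\tag{6}$$

where $K=e^4(m+1)^2$.

**One group.** Let $f_u$ equal $-1$ on $S_u$ and $+1$ elsewhere. Let $q_u$ be the law of a uniform $x$ labelled by $f_u$ with noise rate $\eta$. Let $p$ be the same law for the constant target $+1$. Then $\Delta_u$ vanishes outside $S_u$, and on $S_u$,

$$\Delta_u(x,-1)=\frac{1-2\eta}{\eta},\qquad\Delta_u(x,+1)=-\frac{1-2\eta}{1-\eta}.$$

For $u\ne u'$, both quantities in (2) are at most

$$\mathbb E_p|\Delta_u\Delta_{u'}|=\Pr[S_u\cap S_{u'}]\,\frac{(1-2\eta)^2}{\eta(1-\eta)}\le\frac{2K\mu^2}{\eta}=:\kappa^2 .$$

Take $R=1/\eta$. Since $R\le1/\epsilon$ and $\kappa\ge\epsilon$, we have $(R/\kappa^2)^{5\log_2R}\le e^{22\ell^2}\le M$. Lemma 1 shows that identifying $u$ takes

$$Q_0\ge c/\kappa=\Omega^*(\sqrt\eta/\epsilon)$$

queries. If $\kappa>1$ the same bound is trivial, because at least one query is needed.

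**Many groups.** Let $k=\lfloor d/(6m^2\ell)\rfloor$. The assumption on $d$ gives $k\ge1$, and $k(m+1)\le D$. Assign each group its own $m+1$ coordinates, and place an instance $x$ of that group there as $(x,1)/\sqrt{m+1}$.

For hidden $u_1,\dots,u_k$, let $w$ be the concatenation of the vectors $(-u_b,t-1)$. It realises $f_{u_b}$ in every group. By parity, $|t-1-u_b^Tx|\ge1$. Also $\|w\|^2\le3km\ell$. The margin is therefore at least $(6km^2\ell)^{-1/2}\ge\gamma$.

Suppose the learner returns $g$ with error at most $\epsilon$. In all but $\alpha k$ groups, its conditional error is at most $\epsilon/\alpha\le\mu/4$. For small $\epsilon$, (6) shows that distinct targets $f_u$ disagree on a set of measure at least $2\mu-2K\mu^2\ge\mu$. In each of these groups, $f_{u_b}$ is thus the unique target nearest to $g$.

Lemma 2 gives a lower bound of $ckQ_0/(\log_2M)^2=\Omega^*(d\sqrt\eta/\epsilon)$. ∎

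The agnostic bound uses the correlation between majority and parity, as in Kalai et al. (2008).

**Theorem 5.** *For small $\epsilon$ and $D\ge C\log(1/\epsilon)$, agnostic learning of perceptrons in $\mathbb R^D$ takes $\Omega^*(D/\epsilon^2)$ queries.*

*Proof.* Put $m=\lceil30\log_2(1/\epsilon)\rceil$, $\beta=4\epsilon\sqrt{2m}$ and $k=\lfloor D/m\rfloor$. For $h\subseteq[m]$ of odd size, let $\chi_h(x)=\prod_{j\in h}x_j$. On $\{\pm1\}^m\times\{\pm1\}$, let $p$ be uniform and define

$$q_h(x,y)=p(x,y)\big(1+\beta y\chi_h(x)\big).$$

The functions $\Delta_h$ are orthogonal, and $\rho_h=\beta^2$. Lemma 1 applies with $R=2$, $\kappa=\beta^2$ and $M=2^{m-1}$. By Lemma 2, identifying all but $\alpha k$ of $k$ hidden sets takes at least $ck/(\beta^2m^2)$ queries.

We now solve this task with an agnostic learner that makes $Q$ queries. Give each group its own $m$ coordinates and normalise the instances. Let $g_b$ be the restriction of a classifier $g$ to group $b$, and write $\widehat g_b(h)=\mathbb E_x[g_b(x)\chi_h(x)]$. The error of $g$ is

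$$\frac12-\frac{\beta}{2k}\sum_b\widehat g_b(h_b).$$

Majority on an odd number $n\le m$ of bits has correlation with their parity of absolute value $\binom{n-1}{(n-1)/2}2^{1-n}\ge1/\sqrt{2m}$. One perceptron realises a suitably signed majority in every group. A successful learner therefore returns $g$ with

$$\frac1k\sum_b\widehat g_b(h_b)\ge\frac1{\sqrt{2m}}-\frac{2\epsilon}\beta=2\zeta,\qquad\zeta:=\frac1{4\sqrt{2m}}.$$

At least $\zeta k$ groups then have $\widehat g_b(h_b)\ge\zeta$. By Parseval's identity, each group has at most $\zeta^{-2}$ candidates $h$ with $\widehat g_b(h)\ge\zeta$.

Before running the learner, permute the groups at random. Also multiply the labels in each group by the parity of an independent uniformly random set of even size. The learner then sees independent uniform odd sets, whose law does not depend on the permutation. After undoing these changes, each fixed $h_b$ is among its candidates with probability at least $3\zeta/4$.

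Repeat this $O(1/\zeta)$ times on fresh examples. Each $h_b$ now lies in a list of $O(m^{3/2})$ candidates, except with probability $\alpha/6$.

The quantity $\mathbb E[y\chi_h(x)]$ is $\beta$ for the true set and zero for all others. We test every candidate by amplitude estimation (Brassard et al., 2002) on a sufficiently long fresh part of list $b$. Using $O(\beta^{-1}\log m)$ queries per candidate, all tests in a group are correct except with probability $\alpha/6$. By Markov's inequality, all but $\alpha k$ groups are identified with probability at least $2/3$. Hence

$$C\sqrt m\,Q+Ckm^{3/2}\beta^{-1}\log m\ \ge\ \frac{ck}{\beta^2m^2}.$$

For small $\epsilon$, the second term on the left is at most half the right-hand side. Thus $Q=\Omega^*(D/\epsilon^2)$. ∎

## 4 Quantum-Enhanced Perceptron Learning Algorithms

### 4.1 Quantum Weak Online Learning with Filters

Both algorithms use one quantum subroutine, a weighted version of the counterexample sampler. Let $P$ be the distribution of labelled examples. For a function $v$ with values in $[0,1]$, let $P_v$ be the distribution proportional to $vP$.

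**Lemma 6.** *For $z\in(0,1]$, there is a procedure $\mathrm{Filter}(v,z)$ that uses $\lceil1/z\rceil$ fresh examples and $O(1/\sqrt z)$ queries, and either fails or returns an example. Conditional on success, the example has law $P_v$. If $\mathbb E_Pv\ge z$, it succeeds with probability at least $1/8$.*

*Proof.* Draw independent uniform $\omega_i\in[0,1]$, and mark the fresh example $i$ if $\omega_i<v(x_i,y_i)$. Apply (F1) and check that the returned index is marked.

If $\mathbb E_Pv\ge z$, some example is marked with probability at least $1-1/e$. Given the marked set, each marked example has law $P_v$, and the law of the returned index depends on nothing else. ∎

By a Chernoff bound, when $\mathbb E_Pv\ge z$, a total of $Cn$ calls yields $n$ independent examples from $P_v$, except with probability $e^{-n}$.

### 4.2 Boosting with Noisy Labels

The first algorithm is boosting with capped weights (Domingo and Watanabe, 2000). We start the weights above the noise rate, which keeps the noise in the filtered examples bounded. Put

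$$\tau=\max\{4\eta,\epsilon\},\qquad T=2\lceil\log_2(1/\epsilon)\rceil,\qquad\epsilon'=\epsilon/(2T).$$

**Algorithm 1** (for $\tau\le1/2$).

1. For $t=0,\dots,T-1$:
   - Set $v_t(x,y)=\min\{1,\tau2^{j}\}$, where $j$ is the number of $h_1,\dots,h_t$ that disagree with $y$ at $x$.
   - Collect $n=O^*(d\tau/\epsilon)$ examples with $\mathrm{Filter}(v_t,\tau)$.
   - Let $h_{t+1}$ minimise the number of mistakes on these examples.
2. Output the majority vote of $h_1,\dots,h_T$.

**Theorem 7.** *Let $\epsilon\le1/2$, and let the labels have Massart noise with a known bound $\eta\le1/4$. Any class of VC dimension $d\ge1$ can be learned with $O^*(d\sqrt{\eta+\epsilon}/\epsilon)$ queries to $O^*(d/\epsilon)$ examples. The same bounds hold for the perceptron problem with $d=\min\{D,\gamma^{-2}\}$.*

*Proof.* If $\tau>1/2$, then $\eta$ is bounded below by a constant, and (F3) gives the result directly. Otherwise, put $Z_t=\mathbb E_x\,v_t(x,f(x))$, so that $Z_0=\tau$. We show by induction that $Z_t\le\tau+t\epsilon'$.

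Under the inductive hypothesis,

$$\tau\le\mathbb E_Pv_t\le Z_t+\eta\le2\tau .$$

Since $\tau\le v_t\le1$, the noise rate of $P_{v_t}$ at every $x$ is at most $\eta/(\eta+\tfrac34\tau)\le1/4$. By (F3), a suitable $n=O^*(d\tau/\epsilon)$ ensures $P_{v_t}[h_{t+1}\ne f]\le\epsilon'/(3\tau)$, except with probability $1/(20T)$.

Each label is correct with probability at least $3/4$, and a mistake at most doubles a weight. Therefore

$$Z_{t+1}-Z_t\le\mathbb E_x\big[v_t(x,f(x))\mathbf 1[h_{t+1}(x)\ne f(x)]\big]\le\frac43\cdot2\tau\cdot\frac{\epsilon'}{3\tau}\le\epsilon'.$$

This completes the induction.

Wherever the majority is wrong or tied, $v_T(x,f(x))=1$. The error is thus at most $(Z_T-\tau)/(1-\tau)\le\epsilon$. Including failures of the sampler, the algorithm succeeds with probability at least $0.9$. It makes $O(Tn/\sqrt\tau)$ queries to $N=O(Tn/\tau)$ examples.

For perceptrons, this proves the claim with $d=D$. To obtain $d=\gamma^{-2}$, apply a Gaussian random map $A$ into dimension $D'=C\gamma^{-2}\log(2/(\gamma\epsilon))$. Put $f'(x)=\operatorname{sgn}((Au)^TAx)$.

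For each $x$, we have $f'(x)\ne f(x)$ with probability at most $4e^{-c\gamma^2D'}$ (Arriaga and Vempala, 2006). For large $C$, with probability $0.99$ over $A$, the two targets disagree on measure at most $\epsilon/(100N)$. Their noisy training sets can then be coupled to coincide with probability at least $0.99$. It suffices to learn $f'$ to error $\epsilon/2$ in a class of VC dimension at most $D'$. ∎

### 4.3 Recursive Committees for Correct Labels

To remove the logarithmic factors, we build committees recursively. The use of overlapping training sets comes from the classical learners of Simon (2015) and Hanneke (2016). Here the recursion is on the error level, and later committees are trained on counterexamples to earlier ones.

For $l\ge0$, set

$$k_l=2^{l+4},\qquad n_l=\prod_{j<l}k_j,\qquad\epsilon_l=\epsilon n_l^4,\qquad\theta_l=\frac12-\sum_{j<l}\frac2{k_j}>\frac14,$$

$$z_l=\frac{\epsilon_l}{2k_l},\qquad\delta_l=\frac{\delta}{2^{l+2}n_{l+1}},\qquad r_l=\big\lceil Ck_l^6\big(d\log k_l+\log(1/\delta_l)\big)\big\rceil .$$

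A *committee* is a finite list of hypotheses. For a committee $H$, let $E_l(H)$ be the set of examples misclassified by at least a fraction $\theta_l$ of its members.

**Algorithm 2:** $\mathrm{Committee}(l,S)$.

1. If $\epsilon_l\ge1$, return one hypothesis consistent with $S$.
2. Otherwise, for $i=1,\dots,k_l$:
   - Set $H_i=\mathrm{Committee}(l+1,S)$.
   - Call $\mathrm{Filter}(\mathbf 1_{E_{l+1}(H_i)},z_l)$ a total of $Cr_l$ times.
   - Add all returned examples to the local copy of $S$.
3. Return the concatenation of $H_1,\dots,H_{k_l}$.

The learner outputs the majority vote of $\mathrm{Committee}(0,\varnothing)$.

**Theorem 8.** *Let $\epsilon,\delta\le1/2$ and let the labels be noise-free. Algorithm 2 learns any class of VC dimension $d\ge1$ with*

$$O\!\left(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\right)\ \text{queries to}\ \ O\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)\ \text{examples}.$$

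*Proof.* Every member of a returned committee is consistent with the set $S$ passed to that call. Consider iteration $i$ of a call at level $l$, and abbreviate $k=k_l$ and $E_i=E_{l+1}(H_i)$.

Suppose $P(E_i)\ge z_l$. By Lemma 6 and (F2), except with probability $2\delta_l$, every hypothesis consistent with the new examples has error at most $1/(2k^6)$ under $P(\cdot\mid E_i)$. In particular, this holds for all members of $H_{i+1},\dots,H_k$.

There are $n_{l+1}$ iterations at level $l$. All these events therefore hold together with probability at least $1-\sum_l2n_{l+1}\delta_l\ge1-\delta$. Assume that they do.

We prove by downward induction that every committee $H$ returned at level $l$ satisfies $P(E_l(H))\le\epsilon_l$. This is trivial when $\epsilon_l\ge1$.

Take an example in $E_l(H)$. The subcommittees have equal size and $\theta_l>\theta_{l+1}$, so the example lies in some $E_i$. Choose the first such $i$. Erring members of $H_1,\dots,H_{i-1}$ form a fraction at most $\theta_{l+1}$ of $H$, and $H_i$ forms a fraction $1/k$. Since $\theta_l=\theta_{l+1}+2/k$, erring members of the later subcommittees form a fraction at least $1/k$ of $H$.

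If $P(E_i)<z_l$, the examples assigned to this $i$ have probability at most $z_l$. Otherwise, Markov's inequality bounds their probability by

$$k\cdot\frac1{2k^6}\,P(E_i)\le\frac{\epsilon_{l+1}}{2k^5}=z_l .$$

Summing over $i$ gives $P(E_l(H))\le kz_l\le\epsilon_l$. As $\theta_0=1/2$, the final vote has error at most $\epsilon$.

For the cost, note that $r_l\le2^{O(l+1)}(d+\log(1/\delta))$. The number of queries is at most

$$C\sum_l\frac{n_{l+1}r_l}{\sqrt{z_l}}\le\frac{d+\log(1/\delta)}{\sqrt\epsilon}\sum_l\frac{2^{O(l+1)}}{n_l}.$$

The series converges because $n_l\ge2^{l(l-1)/2}$. In the same way, the number of examples is at most $C\sum_ln_{l+1}r_l/z_l=O((d+\log(1/\delta))/\epsilon)$. ∎

Algorithm 2 only needs filters that are indicator functions. Such a filter can also be implemented, with constant success probability, in the state-preparation model of Salmon et al. (2024, Theorem 3.2). The query bound of Theorem 8 therefore holds in their model too, and matches their lower bound for constant $\delta$.

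### 4.4 Comparison of the Learning Settings

Combining Theorems 3, 4 and 7 gives our main result.

**Corollary 9.** *Let $\epsilon$ be small, $0\le\eta\le1/4$, and $d=\min\{D,\gamma^{-2}\}\ge C\log^9(1/\epsilon)$. With random classification noise of known rate $\eta$, or Massart noise with known bound $\eta$, the quantum query complexity of the perceptron problem is $\Theta^*(d\sqrt{\eta+\epsilon}/\epsilon)$.*

*Proof.* Theorem 7 gives the upper bound. The lower bound is Theorem 3 when $\eta<\epsilon$, and Theorem 4 otherwise. ∎

Table 1 compares the quantum bounds with the classical sample complexities. The agnostic upper bound is classical empirical risk minimisation.

| Labels | Classical examples | Quantum queries | Conditions, besides small $\epsilon$ |
|---|---|---|---|
| Noise-free | $\Theta\big(\frac{d+\log(1/\delta)}{\epsilon}\big)$ | $\Theta\big(\frac{d+\log(1/\delta)}{\sqrt\epsilon}\big)$ | VC dimension $d\ge2$, $\delta\le1/4$ |
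| Noise rate $\eta\le1/4$ | $\Theta^*(d/\epsilon)$ | $\Theta^*(d\sqrt{\eta+\epsilon}/\epsilon)$ | $d=\min\{D,\gamma^{-2}\}\ge C\log^9(1/\epsilon)$ |
| Agnostic | $\Theta(D/\epsilon^2)$ | $\Theta^*(D/\epsilon^2)$ | $D\ge C\log(1/\epsilon)$ |

*Table 1. The cost of reaching error, or excess error, $\epsilon$.*

## 5 Discussion

### 5.1 The Perceptron Problem in Terms of Training-Set Size

With $N$ examples, the best attainable test error is about $d/N$. Substituting this value in (1), within the range of Corollary 9, shows that attaining it costs

$$\sqrt{N(d+\eta N)}$$

queries, up to polylogarithmic factors. This is the cost of listing $d+\eta N$ examples by Grover's search: about $d$ that determine the hyperplane, and about $\eta N$ that are mislabelled.

The $\sqrt N$ dependence of quantum perceptrons thus survives while the number of wrong labels is at most about $d$. It degrades gradually beyond that point, and becomes nearly linear at a constant noise rate. Quantum walks, version-space states and improper hypotheses cannot avoid this, since the lower bounds allow them all.

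### 5.2 Practical Limitations

The lower bounds concern labels that are drawn once and stored. They do not apply if the noise is supplied as a known coherent rotation of a label qubit, which a learner could undo. The bounds for noisy and agnostic labels also need dimension at least polylogarithmic in $1/\epsilon$. We have not optimised the logarithmic exponents.

The upper bounds count queries and assume coherent data access. Both algorithms output majority votes, not single perceptrons. For perceptrons, each hypothesis in Algorithm 2 can be found by linear programming. Algorithm 1 minimises empirical risk on noisy data, and we make no claim about its running time.

## 6 Conclusion and Outlook

With correct labels, quantum search gives a quadratic improvement in the dependence on $\epsilon$ for every VC class of dimension at least two, and no more. For perceptrons of at least polylogarithmic effective dimension, label noise reduces the improvement to a factor of about $1/\sqrt{\eta+\epsilon}$. For agnostic labels in at least logarithmic dimension, at most a polylogarithmic improvement remains.

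Two questions are left open. One is the noisy query complexity in a fixed dimension, where our construction does not provide enough nearly independent targets. The other is the dependence on $1-2\eta$ as the noise rate approaches $1/2$.

## Appendix A: Proof of (3)

Put $a=\lambda/(\lambda+B)\in[0,1]$ and $j(l)=l/(1-a+al)$. For $l\in[1/2,R]$,

$$\varphi(l):=G(\lambda l)/G(\lambda)=j(l)^{1+s}.$$

On this interval the denominator of $j$ is at least $1/2$. Hence $1/2\le j\le R$, $0\le j'\le4$ and $|j''|\le4$.

Since $R^s=2$ and $s\le1$, we have $j^s\le2$ and $j^{s-1}\le2$. It follows that

$$\varphi\ge1/4,\qquad0\le\varphi'\le16,\qquad|\varphi''|\le80 .$$

Take $b=\varphi'(1)=(1+s)(1-a)\in[0,2]$. Taylor's theorem gives $|e|\le40(l-1)^2$, and the bound on $\varphi'$ gives $|e|\le16|l-1|$.

For $l<1/2$, the ratio in (3) equals $\varphi(1/2)\in[1/4,1]$. Then $|e|\le2$, while $\min\{|l-1|,(l-1)^2\}\ge1/4$. ∎

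## Appendix B: Nearly Independent Caps

Choose $M=\lfloor e^{25\ell^2}\rfloor$ vectors independently and uniformly in $\{\pm1\}^m$. By Hoeffding's inequality, a given pair has $|u^Tu'|>m/\ell$ with probability at most $2e^{-m/(2\ell^2)}\le2e^{-50\ell^2}$. A union bound gives a set $U$ with no such pair.

Write $\mu(t)=\Pr[u^Tx\ge t]$. Let $t\equiv m\pmod2$ be the largest integer with $\mu(t)\ge4\epsilon/\alpha$, and put $\mu=\mu(t)$. We have $t<m$ because $2^{-m}<\epsilon$. Consecutive binomial coefficients differ by a factor of at most $m$, so

$$\mu\le(m+1)\mu(t+2)\le4(m+1)\epsilon/\alpha .$$

For small $\epsilon$ this is below $1/2$, and hence $t>0$. Hoeffding's inequality gives $\epsilon\le\mu\le e^{-t^2/(2m)}$, so $t^2\le2m\ell$.

The relative entropy of a coin of bias $(1+z)/2$ from a fair coin is at most $z^2/2+z^4/4$. The standard lower bound on a binomial coefficient therefore gives

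$$\mu\ge\frac1{m+1}\exp\Big(-\frac{t^2}{2m}-\frac{t^4}{4m^3}\Big)\ge\frac{e^{-t^2/(2m)}}{e(m+1)}.$$

For distinct $u,u'\in U$, we have $\|u+u'\|^2\le2m(1+1/\ell)$. One more application of Hoeffding's inequality gives

$$\Pr[S_u\cap S_{u'}]\le\Pr[(u+u')^Tx\ge2t]\le\exp\Big(-\frac{t^2}{m(1+1/\ell)}\Big)\le e^2e^{-t^2/m}\le e^4(m+1)^2\mu^2 .$$

This proves (6). ∎
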